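# A short proof of the optimal preconditioning theorem for dual fast gradient methods in model predictive control

Claude

*Autonomous unpublished manuscript*

Abstract— **In this paper, we give a short proof of Giselsson's theorem that a semidefinite program yields the preconditioners minimizing an explicit iteration bound for the dual fast gradient method in linear model predictive control (MPC). The setting is the original one. The cost is a positive definite quadratic, the constraint sets are compact polytopes with the origin in their interiors, and the initial state lies in a shrunken copy of the feasible set. The inequality constraints are scaled diagonally, and the equality constraints by a matrix $E$ from a sparsity class closed under $E\mapsto E^TE$. The proof compares the bound with the cost of the program in both directions. The optimal form of the diagonal scaling, the tightness of the Lipschitz constraint, and the independence of the optimal bound from the prescribed Lipschitz constant all follow from this one comparison. We also determine exactly when the optimum is attained.**

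## I. Introduction

Fast gradient methods [9], [1], [12] have cheap iterations, but the number of iterations depends on how the problem is scaled. An MPC controller solves the same quadratic program for many initial states, so a good scaling can be sought offline. When the method is applied to the dual problem, the scaling acts on the constraints.

Iteration bounds for dual fast gradient methods are given in [11] for dualized equality constraints and in [3], [10] for dualized inequality constraints. In [4], Giselsson dualizes both kinds and shows that the preconditioners minimizing the resulting bound are obtained from a semidefinite program [4, Theorem 4]. Later work such as [5] selects the preconditioner through the conditioning of the dual problem. We know of no proof of [4, Theorem 4] other than the original.

That proof consists of four arguments:

1. A perturbation of the diagonal scaling and a comparison of nested feasible sets determine the form of the scaling [4, Lemma 3].
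2. Schur complements relate the matrix inequalities to the bound.
3. A monotonicity argument shows that the Lipschitz constraint is active at the optimum.
4. The feasible sets for different Lipschitz constants are compared, to show that this constant does not matter.

In this paper, we keep the second argument and replace the other three by one explicit feasible point. It is built from an arbitrary pair of preconditioners, and its cost reproduces the bound of that pair exactly. No property of an optimizer has to be established in advance. The construction also makes explicit that the program overlooks no pair of preconditioners.

The program, the bound and the Schur complement computation are due to [4]. The monotonicity and homogeneity that we use also underlie the arguments there. Our contribution is the shorter route from these facts to the theorem, and a criterion for attainment.

The main proof is in Section V and uses only the formula for the bound. For completeness, the validity of the bound is derived in Sections III and IV. No result of [4] is assumed.

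## II. Problem setup and preliminaries

For an initial state $\bar x\in\mathbb R^n$, the MPC problem is

$$
\begin{aligned}
V_N(\bar x):=\min\ \ &\tfrac12\sum_{\tau=0}^{N-1}(x_\tau^TQx_\tau+u_\tau^TRu_\tau)+\tfrac12x_N^TQ_Nx_N\\
\text{s.t.}\ \ &x_{\tau+1}=Ax_\tau+Bu_\tau,\quad (x_\tau,u_\tau)\in\mathcal X\times\mathcal U,\quad 0\le\tau<N,\\
&x_0=\bar x,\quad x_N\in\mathcal X_f .
\end{aligned}\tag{1}
$$

Throughout, $Q,R,Q_N\succ0$, and $\mathcal X,\mathcal U,\mathcal X_f$ are compact polytopes with the origin in their interiors. With all states and inputs collected in $\mathbf y$, problem (1) reads

$$
V_N(\bar x)=\min\{\tfrac12\mathbf y^T\mathbf H\mathbf y\mid \mathbf A\mathbf y=\mathbf b\bar x,\ \mathbf C\mathbf y\le\mathbf d\},\tag{2}
$$

where $\mathbf H\succ0$, $\mathbf d>0$, and $\mathbf A$ has full row rank. The matrix $\mathbf b$ has full column rank because of the constraint $x_0=\bar x$. So does $\mathbf C$, because the polytopes are bounded.

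The dual function, for $\boldsymbol\mu\ge0$, is

$$
D_N(\bar x,\boldsymbol\lambda,\boldsymbol\mu)=-\tfrac12\|\mathbf H^{-1/2}(\mathbf A^T\boldsymbol\lambda+\mathbf C^T\boldsymbol\mu)\|^2-\boldsymbol\lambda^T\mathbf b\bar x-\boldsymbol\mu^T\mathbf d.\tag{3}
$$

Let $\mathbb X_N$ be the set of $\bar x$ for which (2) is feasible. Since the constraints are affine, (3) attains its maximum $V_N(\bar x)$ for every $\bar x\in\mathbb X_N$ [2, Section 5.2.3]. We introduce

$$
\Phi:=\mathbf A\mathbf H^{-1}\mathbf A^T,\qquad \Psi:=\Phi^{-1}\mathbf A\mathbf H^{-1}\mathbf C^T,\qquad P:=\mathbf b^T\Phi^{-1}\mathbf b\succ0 .
$$

Without its inequality constraints, (2) has the value $\frac12\bar x^TP\bar x$.

*Definition 1:* Let $\kappa\ge1$ be the least number such that

$$
\tfrac12\bar x^TP\bar x\le V_N(\bar x)\le\tfrac\kappa2\bar x^TP\bar x\quad\text{for all }\bar x\in\mathbb X_N.\tag{4}
$$

This number is finite, since $V_N$ is bounded on $\mathbb X_N$ and the inequality constraints are inactive for all $\bar x$ near the origin.

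The iteration bound involves the three constants

$$
L_0:=\left\|\begin{bmatrix}\mathbf A\\ \mathbf C\end{bmatrix}\mathbf H^{-1/2}\right\|^2,\qquad
\nu_0:=\frac1{\min_j[\mathbf d]_j}\left\|\begin{bmatrix}\Psi\\ I\end{bmatrix}\right\|,\qquad
\rho_0:=\|\Phi^{-1}\mathbf bP^{-1/2}\|.\tag{5}
$$

The first is the Lipschitz constant of the gradient of (3) in $\mathbf z=(\boldsymbol\lambda,\boldsymbol\mu)$. Let $\Pi$ be the projection onto $\{\boldsymbol\mu\ge0\}$. With the primal iterates eliminated, the method in [4] is the following.

*Algorithm 1:* **Dual fast gradient method**

Set $\mathbf z^0=\mathbf z^{-1}=0$. For $k\ge0$,

$$
\mathbf w^k=\mathbf z^k+\tfrac{k-1}{k+2}(\mathbf z^k-\mathbf z^{k-1}),\qquad
\mathbf z^{k+1}=\Pi\big(\mathbf w^k+\tfrac1{L_0}\nabla_{\mathbf z}D_N(\bar x,\mathbf w^k)\big).
$$

We quote the standard convergence rate of this method [12] (see also [1]). It is needed only in Section IV.

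*Proposition 1:* If $\bar x\in\mathbb X_N$ and $\mathbf z^*$ is dual optimal, then for all $k\ge1$

$$
V_N(\bar x)-D_N(\bar x,\mathbf z^k)\le\frac{2L_0\|\mathbf z^*\|^2}{(k+1)^2}.
$$

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $[\cdot]_j$ for the $j$th entry of a vector, $\|x\|_P:=\sqrt{x^TPx}$, and $D:=\operatorname{diag}(\mathbf d)$. Three elementary matrix facts are used:

- $\|X\|^2=\|X^TX\|=\|XX^T\|$.
- If $0\preceq X\preceq Y$, then $\|X\|\le\|Y\|$.
- (Schur complement.) If $X\succ0$, then $\begin{bmatrix}X&W\\W^T&Y\end{bmatrix}\succeq0$ if and only if $W^TX^{-1}W\preceq Y$.

## III. Lagrange multiplier norm bound

The following estimate is [4, Theorem 1], where it is obtained from a Slater vector in the manner of [8]. We use weak duality at the state $\bar x/\beta$, through a rescaled form of the constraint tightening identity in [7, Lemma 1].

*Lemma 1:* Let $\beta\in(0,1)$ and $\bar x\in\beta\mathbb X_N$. Every dual optimal $\mathbf z^*=(\boldsymbol\lambda^*,\boldsymbol\mu^*)$ satisfies

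$$
\|\mathbf z^*\|\le\|\bar x\|_P\left(\frac{(\kappa-1)\|\bar x\|_P}{2(1-\beta)}\nu_0+\rho_0\right).\tag{6}
$$

*Proof.* By (3) and weak duality,

$$
V_N(\bar x)+(1-\beta)\mathbf d^T\boldsymbol\mu^*=\beta^2D_N(\bar x/\beta,\mathbf z^*/\beta)\le\beta^2V_N(\bar x/\beta).
$$

Together with (4) and $\boldsymbol\mu^*\ge0$, this gives

$$
\|\boldsymbol\mu^*\|\min_j[\mathbf d]_j\le\mathbf d^T\boldsymbol\mu^*\le\frac{\kappa-1}{2(1-\beta)}\|\bar x\|_P^2 .
$$

Stationarity of (3) in $\boldsymbol\lambda$ gives $\boldsymbol\lambda^*=-\Psi\boldsymbol\mu^*-\Phi^{-1}\mathbf b\bar x$, and (6) follows from the triangle inequality. □

## IV. Algorithm iteration bound

Lemma 1 yields the bound of [4, Theorem 2].

*Theorem 1:* Let $\beta\in(0,1)$, $\bar x\in\beta\mathbb X_N$ and $\epsilon_d>0$. Algorithm 1 satisfies $V_N(\bar x)-D_N(\bar x,\mathbf z^k)\le\epsilon_dV_N(\bar x)$ for every $k\ge1$ with

$$
k\ge k_d(\bar x):=2\sqrt{\frac{L_0}{\epsilon_d}}\left(\frac{(\kappa-1)\|\bar x\|_P}{2(1-\beta)}\nu_0+\rho_0\right)-1.\tag{7}
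$$

*Proof.* By Proposition 1, (6) and (7), the gap is at most $\frac12\epsilon_d\|\bar x\|_P^2$. By (4), this is at most $\epsilon_dV_N(\bar x)$. □

To remove the dependence on $\bar x$, let $\mathbb X$ be $\mathbb X_N$ or a compact superset such as $\mathcal X$, and put

$$
P_x:=\max_{x\in\mathbb X}\|x\|_P>0,\qquad c:=\frac{(\kappa-1)\beta P_x}{2(1-\beta)}\ge0 .
$$

The maximum of $k_d$ over $\beta\mathbb X$ is $2\sqrt{L_0/\epsilon_d}\,(c\nu_0+\rho_0)-1$. This is the quantity to be minimized by preconditioning.

## V. Optimal preconditioning

The permitted sparsity is described by a linear space $\mathcal E$ of square matrices such that $E^TE\in\mathcal E$ whenever $E\in\mathcal E$. A pair $(E,F)$ is *admissible* if $E\in\mathcal E$ is invertible and $F$ is diagonal with positive diagonal entries.

*Remark 1:* Every $Z\succ0$ in $\mathcal E$ equals $E^TE$ for some $E\in\mathcal E$, namely $E=Z^{1/2}$ (cf. [4, Remark 4]). For block-diagonal patterns this is clear. In general, $\mathcal E$ contains $XY+YX=(X+Y)^2-X^2-Y^2$ for symmetric $X,Y\in\mathcal E$, and hence contains $Z,Z^2,Z^3,\dots$. Interpolating the square root at $0$ and at the eigenvalues of $Z$ expresses $Z^{1/2}$ as a linear combination of these powers.

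Preconditioning replaces $(\mathbf A,\mathbf b,\mathbf C,\mathbf d)$ by $(E\mathbf A,E\mathbf b,F\mathbf C,F\mathbf d)$. This leaves $V_N$, $P$, $\kappa$ and $c$ unchanged, while $\Psi$ becomes $E^{-T}\Psi F$ and $\Phi^{-1}\mathbf b$ becomes $E^{-T}\Phi^{-1}\mathbf b$. The constants (5) therefore become

$$
L_{E,F}=\|\mathbf H^{-1/2}(\mathbf A^TE^TE\mathbf A+\mathbf C^TF^2\mathbf C)\mathbf H^{-1/2}\|,\tag{8}
$$

$$
\nu_{E,F}=\frac{\sqrt{1+\|E^{-T}\Psi F^2\Psi^TE^{-1}\|}}{\min_j[F\mathbf d]_j},\tag{9}
$$

$$
\rho_E=\|E^{-T}\Phi^{-1}\mathbf bP^{-1/2}\|,\tag{10}
$$

all of which are positive. The iteration bound becomes

$$
\frac{2\,g(E,F)}{\sqrt{\epsilon_d}}-1,\qquad\text{where}\quad g(E,F):=\sqrt{L_{E,F}}\,(c\,\nu_{E,F}+\rho_E).\tag{11}
$$

For a prescribed $L>0$, the semidefinite program of [4] is to minimize $c\nu+\rho$ over $(Z,\rho,\theta,\phi,\nu,s)$ subject to

$$
\begin{bmatrix}Z&\theta\Phi^{-1}\mathbf b\\ \theta\mathbf b^T\Phi^{-1}&P\end{bmatrix}\succeq0,\tag{12}
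$$

$$
\begin{bmatrix}Z&\phi\Psi D^{-1}\\ \phi D^{-1}\Psi^T&(1-s)I\end{bmatrix}\succeq0,\tag{13}
$$

$$
\begin{bmatrix}sI&\phi D^{-1}\mathbf C\\ \phi\mathbf C^TD^{-1}&L\mathbf H-\mathbf A^TZ\mathbf A\end{bmatrix}\succeq0,\tag{14}
$$

$$
\begin{bmatrix}\nu&1\\1&\phi\end{bmatrix}\succeq0,\qquad\begin{bmatrix}\rho&1\\1&\theta\end{bmatrix}\succeq0,\tag{15}
$$

$$
Z\succ0,\quad Z\in\mathcal E,\qquad\rho,\theta,\phi,\nu,s>0.\tag{16}
$$

Let $p(L)$ be its infimum. A point satisfying (16) *represents* the admissible pair $(E,F)$ if

$$
Z=E^TE,\qquad F=tD^{-1},\qquad t=\phi/\sqrt s .
$$

By Remark 1, every such point represents a pair. We can now state and prove [4, Theorem 4].

*Theorem 2:* For every $\beta\in(0,1)$ and $L>0$,

$$
\inf_{(E,F)\text{ admissible}}g(E,F)=\sqrt L\,p(L).\tag{17}
$$

In particular, the optimal bound $2\sqrt{L/\epsilon_d}\,p(L)-1$ does not depend on $L$. Any pair represented by a solution of the program minimizes the bound (11) over all admissible pairs and has $L_{E,F}=L$. Conversely, if $(E,F)$ minimizes (11), then some solution represents $(aE,tD^{-1})$ for suitable $a,t>0$.

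*Proof.* *From a point to a pair.* Let a point satisfy (16) and represent $(E,F)$. Then $\phi D^{-1}=\sqrt s\,F$, and all entries of $F\mathbf d$ equal $\phi/\sqrt s$. Schur complements give

$$
\begin{aligned}
(12)&\iff\theta^2\mathbf b^T\Phi^{-1}Z^{-1}\Phi^{-1}\mathbf b\preceq P&&\iff\rho_E\le1/\theta,\\
(13)&\iff s\,(1+\|E^{-T}\Psi F\|^2)\le1&&\iff\nu_{E,F}\le1/\phi,\\
(14)&\iff\mathbf A^TZ\mathbf A+\mathbf C^TF^2\mathbf C\preceq L\mathbf H&&\iff L_{E,F}\le L.
\end{aligned}
$$

Including (15), the point is feasible if and only if

$$
\rho_E\le1/\theta\le\rho,\qquad\nu_{E,F}\le1/\phi\le\nu,\qquad L_{E,F}\le L.\tag{18}
$$

Every feasible point therefore satisfies

$$
\inf g\le g(E,F)\le\sqrt{L_{E,F}}\,(c\nu+\rho)\le\sqrt L\,(c\nu+\rho).\tag{19}
$$

*From a pair to a point.* Let $(E,F)$ be any admissible pair. By (8)–(10), $g(aE,aF)=g(E,F)$ for $a>0$, so we may rescale the pair to have $L_{E,F}=L$. Put

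$$
t=\min_j[F\mathbf d]_j,\quad Z=E^TE,\quad\nu=\frac1\phi=\nu_{E,F},\quad\rho=\frac1\theta=\rho_E,\quad s=\frac{\phi^2}{t^2}.\tag{20}
$$

This point satisfies (16) and represents $(E,tD^{-1})$. Comparing diagonal entries gives $(tD^{-1})^2\preceq F^2$, and the denominator in (9) is $t$ for both matrices. Replacing $F$ by $tD^{-1}$ thus increases neither (8) nor (9). By (18) the point is feasible, and its cost satisfies $\sqrt L\,(c\nu+\rho)=g(E,F)$.

The two directions prove (17). At a solution, the two ends of (19) are then equal, so $g(E,F)=\inf g$ and $L_{E,F}=L$. For a minimizing pair, the point (20) has cost $p(L)$ and is a solution. □

*Remark 2:* The "optimal value" that [4, Theorem 4] asserts to be independent of $L$ is the iteration bound, as the proof there makes clear. By (17), the cost of the program itself is $p(L)=p(1)/\sqrt L$.

The proof of Theorem 2 does not presuppose that a solution exists. Since the inequalities in (16) are strict, existence is a separate question, which is not treated in [4].

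*Proposition 2:* The program has a solution if and only if $\kappa>1$.

*Proof.* By Theorem 2, a solution exists exactly when $g$ attains its infimum. If $\kappa=1$, then $g=\sqrt{L_{E,F}}\,\rho_E$. Since $\mathbf C^TF^2\mathbf C\succ0$, halving $F$ strictly decreases $g$, so there is no minimizer.

If $\kappa>1$, then $c>0$. Take pairs $(E,F)$, $F=tD^{-1}$, represented by a minimizing sequence of the program. By (17)–(19), along this sequence $g\to\inf g$, $L_{E,F}\le L$, and

$$
\nu_{E,F}^2=t^{-2}+\|E^{-T}\Psi D^{-1}\|^2
$$

is bounded. The bound on $L_{E,F}$ bounds $E$ and $t$, because $\mathbf A$ has full row rank and $\mathbf C\ne0$. The bound on $\nu_{E,F}$ bounds $1/t$ and $E^{-1}$, because $\Psi$ is a product of surjective matrices and so has full row rank. Hence a subsequence converges to an admissible pair, which minimizes $g$ by continuity. □

## VI. Examples

Two scalar examples show that neither existence nor uniqueness can be added to Theorem 2 without further assumptions. In both, $N=1$, $B=Q=R=Q_N=1$, $\mathcal X=\mathcal X_f=[-1,1]$ and $\mathcal U=[-\frac14,\frac14]$.

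First let $A=0$. The unconstrained optimal input $u_0=0$ is feasible for every $\bar x\in\mathcal X$, so $\kappa=1$. The identity (17) holds, but neither infimum is attained.

Next let $A=1$. Then $P=\frac32$ and $V_N(1)=\frac{13}{16}>\frac34$, so $\kappa>1$. Include the redundant inequality $0\cdot u_0\le1$ in the description of $\mathcal U$. This gives a zero row in $\mathbf C$ and a zero column in $\Psi$. By Proposition 2, an optimal pair $(E,tD^{-1})$ exists. Increasing the diagonal entry of $tD^{-1}$ that belongs to the redundant row changes none of (8)–(10). Thus nothing is lost by taking $F=tD^{-1}$, but other optimal scalings may exist.

## VII. Conclusions

We have proved the optimal preconditioning theorem of [4] by a two-sided comparison. Each feasible point of the semidefinite program bounds the iteration count of the pair it represents, and each admissible pair gives a feasible point that reproduces its bound. Separate arguments for the form of the scaling, the active Lipschitz constraint and the choice of $L$ are then unnecessary. The optimum is attained exactly when $\kappa>1$. As in [4], the result covers the sparse preconditioners needed in distributed implementations such as [6], and optimality refers to the bound rather than to the number of iterations actually performed.
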